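\documentclass[pra,aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Fact}{Fact}
\newtheorem{Remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\on}{^{\otimes n}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\nobreak}

\begin{document}

\title{Fixed-error secrecy capacities for classes of compound wiretap channels
with quantum inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boche, Cai, Cai, and Deppe expressed the secrecy capacity of a compound wiretap
channel as a regularized difference of Holevo quantities, with a converse that
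needs the error to vanish. We treat fixed errors, for finite-dimensional channels
with quantum inputs, entangled code words, and any compact set of channel states.
If the sender knows the legitimate channel and the leakage vanishes, we prove a
strong converse for every error below one, whatever the uncertainty about the
wiretapper. More generally, we determine the capacity at fixed error and leakage
under a condition on pairs of channels, which holds when the two are compatible or
factor through a common channel of zero quantum capacity. The condition is not
needed for code words of sublinear entanglement depth. For degradable, and more
generally less noisy, channels whose environment is held by the wiretapper, we
give a single-letter formula for secret key and entanglement transmission at every
positive fidelity. For these channels the capacity is constant for errors below
$1/d^2$, where $d$ is the input dimension, and this threshold is optimal. The case
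of arbitrary channels with unrestricted code words remains open.
\end{abstract}

\maketitle

\section{Introduction}

A compound wiretap channel is a set of channels $N_t$, each with one input and two
outputs. The marginal $W_t$ leads to the legitimate receiver and the marginal $V_t$
to a wiretapper. The state $t$ stays fixed during a transmission, and a code has
to be reliable and secure for each value of $t$.

Boche, Cai, Cai, and Deppe \cite[Theorem 2]{BCCD} determined the secrecy capacity
with and without channel state information (CSI) at the sender. Without CSI, for
finitely many states and classical inputs, their formula is
\begin{equation}\label{source}
\lim_{n\to\infty}\frac1n\sup_{\mathsf E}
\Bigl(\min_t\chi(\mathsf E;W_t\on)-\max_t\chi(\mathsf E;V_t\on)\Bigr),
\end{equation}
where $\mathsf E$ ranges over input ensembles. It was later extended to quantum
inputs and infinite sets of states \cite{BCDN,BJS}. Codes that do not depend on
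the channel were constructed in \cite{MHH}. These results concern vanishing error.
They leave open whether a fixed error, however small, permits a higher rate.

For a single channel state this question has been answered. The strong converse
for classical wiretap channels can be found in \cite{TW}. After the partial result
of \cite{MW}, exponential strong converses for private communication over quantum
channels were proved by Wilde \cite{Wilde} for degradable channels, and in general
by Beigi and Tomamichel \cite{BT} and by Cheng, Hirche, and Tomamichel \cite{CHT}.
For quantum communication see \cite{Kondra,BT,CT}. Applied to a compound channel,
these theorems bound the rate by the capacity of the worst state, which is the
capacity with CSI. They do not reach (\ref{source}). Indeed, the capacity of a
compound channel can depend on the error. Ahlswede and Wolfowitz \cite{AW} studied
this dependence for classical channels without secrecy. Its cause is that the
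sender may serve a randomly chosen part of the states and give up the others.

With quantum inputs there is a further difficulty. The outputs for different
states cannot in general be produced simultaneously, so the events ``the code works
in state $t$'' need not have a joint distribution. We replace these events by
observables on the channel input, and we identify situations in which enough of
them commute as the block length grows.

All our results are for finite-dimensional systems and compact, possibly infinite,
sets of states.

First, we determine the capacity at error $\varepsilon<1$ and trace-distance
leakage $\delta$ under a condition on pairs of channels (Theorem \ref{main}). Each
channel that is allowed a nonzero error or leakage has to be \emph{weakly
compatible} with each other channel. This means that the two are marginals of one
channel, or that both factor through a channel of zero quantum capacity. The
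condition covers the classical inputs of \cite{BCCD} and all single quantum wiretap
channels. For code words of entanglement depth $o(n)$, the formula holds for every
compound channel.

Second, suppose that the sender knows $W_t$, with any amount of knowledge or
ignorance about $V_t$. Then for every compound quantum wiretap channel, under the
secrecy criterion of \cite{BCCD}, the capacity is the same for all errors below
one (Theorem \ref{csi}). The code words may be arbitrarily entangled, and the
possible wiretappers may be mutually incompatible.

Third, we consider isometric channels that are degradable or less noisy. Here
receivers in different states may be incompatible too. We obtain one single-letter
formula for secret key transmission and entanglement transmission at every positive
fidelity (Theorem \ref{single}). It implies a strong converse for errors below
$1/d^2$, where $d$ is the input dimension, for any number of states. We show that
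$1/d^2$ cannot be increased.

Our converses are asymptotic and give no exponent. We do not settle the case of an
arbitrary compound channel with unrestricted code words.

Section \ref{prel} contains the definitions, and Section \ref{known} the known
coding theorems that we use. Section \ref{obs} constructs the input observables.
Section \ref{fixed} proves Theorems \ref{main} and \ref{csi}, and Section \ref{ent}
treats less noisy channels. Section \ref{notes} describes the remaining obstacle.

\section{Preliminaries}\label{prel}

Channel inputs and outputs are finite dimensional, and logarithms are natural. We
write $\cS(A)$ for the states on $A$, $S$ for the entropy, $D(\cdot\|\cdot)$ for
the relative entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The
adjoint of a channel $\Lambda$ is $\Lambda^*$. The Gibbs variational principle and
the Golden--Thompson inequality give, for Hermitian $H$,
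\begin{equation}\label{var}
\tr\rho H\le D(\rho\|\sigma)+\log\tr\sigma e^H .
\end{equation}
For a finite ensemble $\mathsf E=\{p_x,\rho_x\}$ with mean $\bar\rho$, the Holevo
quantity is
\begin{equation}\label{holevo}
\chi(\mathsf E;\Lambda)=\sum_xp_xD(\Lambda(\rho_x)\|\Lambda(\bar\rho))
=\min_\sigma\sum_xp_xD(\Lambda(\rho_x)\|\sigma).
\end{equation}

A \textbf{compound quantum wiretap channel} is a nonempty compact set
$\{N_t:t\in\theta\}$ of channels from $A$ to $B\otimes Z$. Put $d=\dim A$,
$W_t=\tr_Z\circ N_t$, $V_t=\tr_B\circ N_t$, $\cW=\{W_t\}$, and $\cV=\{V_t\}$. The
elements of the disjoint union $\cJ=\cW\sqcup\cV$ are called \textbf{terminals},
and $\Lambda_j$ is the channel of terminal $j$. We use the diamond distance inside
$\cW$ and inside $\cV$, and distance $3$ between the two parts. The closed subsets
of $\cJ$ form a compact space under the Hausdorff metric, with the empty set as an
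isolated point.

Two channels with input $A$ are \textbf{compatible} if they are the two marginals
of one channel \cite{HM}. We call $\Lambda_1,\Lambda_2$ \textbf{weakly compatible}
if they are compatible, or if $\Lambda_1=\Lambda_1'\circ\Gamma$ and
$\Lambda_2=\Lambda_2'\circ\Gamma$ for channels $\Lambda_1',\Lambda_2'$ and a
channel $\Gamma$ of zero quantum capacity.

For Hermitian $L$ on $A$, let $L^{(n)}=\sum_{i=1}^nL_i$, where $L_i$ acts on the
$i$th factor of $A\on$. For closed $K\subset\cJ$ meeting $\cW$, define
\begin{equation}\label{In}
I_n(K;L)=\sup_{\mathsf E}\Bigl(\min_{W\in K\cap\cW}\chi(\mathsf E;W\on)
-\max_{V\in K\cap\cV}\chi(\mathsf E;V\on)-\tr\bar\rho L^{(n)}\Bigr).
\end{equation}
The supremum is over finite ensembles on $A\on$, and an empty maximum is zero.
Product ensembles show that $I_n$ is superadditive, so
\[
C(K;L):=\lim_nI_n(K;L)/n=\sup_nI_n(K;L)/n .
\]
Put $C(K)=C(K;0)$, and $C(K)=\infty$ if $K\cap\cW=\emptyset$. Then $C(\cJ)$ is
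the expression (\ref{source}).

An $(n,M)$ \textbf{code} consists of states $w_1,\dots,w_M$ on $A\on$ and a
measurement $(D_m)_{m=1}^M$ on $B\on$. Its error and leakage are
\[
e(W)=\max_m\bigl(1-\tr D_mW\on(w_m)\bigr),\qquad
\lambda(V,\sigma)=\max_m\tfrac12\|V\on(w_m)-\sigma\|_1 .
\]
We write $\bar e$ and $\bar\lambda$ for the corresponding averages over $m$, and
$\chi(V)$ for the Holevo quantity of the uniform ensemble of code words under
$V\on$. A rate $R$ is $(\varepsilon,\delta)$-\textbf{achievable} if there are
$(n,M_n)$ codes with
\[
\liminf_n\tfrac1n\log M_n\ge R,\qquad
\limsup_n\sup_{W\in\cW}e(W)\le\varepsilon,\qquad
\limsup_n\sup_{V\in\cV}\min_\sigma\lambda(V,\sigma)\le\delta .
\]
The supremum of these rates is $C_S(\varepsilon,\delta)$. Throughout,
$0\le\varepsilon<1$ and $0\le\delta\le1$. Since $M(1-\bar e(W))\le(\dim B)^n$,
such codes have $\log M_n=O(n)$. \textbf{Strong secrecy}, the criterion of
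\cite{BCCD}, means $\sup_V\chi(V)\to0$. \textbf{Weak secrecy} means
$\sup_V\chi(V)/n\to0$.

A state on $A\on$ has \textbf{entanglement depth} at most $b$ if it is a finite
mixture of states, each of which is a product over some partition of the $n$
factors into blocks of size at most $b$.

We also use the joint criterion of \cite{CHT}. Let $\omega_t$ be the state of a
uniform message, its estimate, and $Z\on$ when $N_t$ is used, and put
\[
F_t(\sigma)=F\Bigl(\omega_t,\ \tfrac1M\textstyle\sum_m|mm\rangle\langle mm|
\otimes\sigma\Bigr).
\]
Then $C_{\rm key}(\varepsilon)$ is the supremum of the rates of code sequences with
$\liminf_n\inf_t\max_\sigma F_t(\sigma)\ge1-\varepsilon$. As
$F_t(\sigma)\le1-\bar e(W_t)$, again $\log M_n=O(n)$. An \textbf{entanglement
transmission code} consists of an encoding channel from $\mathbb C^M$ to $A\on$
and a decoding channel from $B\on$ to $\mathbb C^M$. Its fidelity is the fidelity
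with which a maximally entangled state is preserved when one half is transmitted.
We define $Q(\varepsilon)$ like $C_{\rm key}(\varepsilon)$, with this fidelity.

\section{Compound Channels at Vanishing Error}\label{known}

We use four published results.

\begin{Fact}[{\cite[Theorem 3]{BJS}}]\label{fcode}
Let $K\subset\cJ$ be closed and meet $\cW$, and let $0<R<C(K)$. For all large $n$
there are $(n,M_n)$ codes with $M_n\ge e^{nR}$ for which $\bar e(W)\to0$ and
$\chi(V)\to0$, uniformly over the terminals in $K$. Their entanglement depth is
bounded.
\end{Fact}

To obtain this form, choose $l$ and an ensemble $\{p_x,\rho_x\}$ whose value in
$I_l(K;0)$ exceeds $lR$. Apply the cited theorem, without a common message, to the
channels $x\mapsto W^{\otimes l}(\rho_x)\otimes V^{\otimes l}(\rho_x)$ with
$W,V\in K$. If $K\cap\cV$ is empty, use a trivial wiretapper.

\begin{Fact}[\cite{BB}]\label{fprefix}
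If no $W\in\cW$ is a constant channel, then $O(\log n)$ bits can be sent in
$\lceil\sqrt n\rceil$ uses, with product code words and with maximal error tending
to zero uniformly on $\cW$.
\end{Fact}

Indeed, by \cite{BB} all rates below $\min_W\chi(\mathsf E;W)$ are achievable. If
the states of $\mathsf E$ span the operators on $A$, this minimum is positive by
compactness.

\begin{Fact}[\cite{LS}]\label{fcont}
There is a function $\eta(x)=O(x\log(1/x))$, $x\to0$, depending only on the output
dimension, such that for all $n$ and $\mathsf E$,
\[
|\chi(\mathsf E;\Lambda\on)-\chi(\mathsf E;{\Lambda'}\on)|
\le n\,\eta(\|\Lambda-\Lambda'\|_\diamond).
\]
\end{Fact}

Hence $C(K)$ is uniformly continuous on the closed sets meeting $\cW$, and
$\{K:C(K)\ge R\}$ is compact.

\begin{Fact}[\cite{BBN}]\label{fent}
Let $I_C(\rho,W)$ denote the coherent information. For any set of channels $W$ from
$A$ to $B$ and any $\rho\in\cS(A)$, entanglement can be transmitted at every rate
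below $\inf_WI_C(\rho,W)$, with fidelity tending to one uniformly on the set.
\end{Fact}

\section{Input Observables of a Wiretap Code}\label{obs}

Fix a sequence of $(n,M_n)$ codes with $\liminf_n\frac1n\log M_n\ge R$ and
$\log M_n=O(n)$. Fix also a free ultrafilter on $\mathbb N$. In this section,
limits are taken along it. The following proposition holds for every compound
channel, and all our converses follow from it. The projection $P_j$ represents the
event that the code works for terminal $j$, and the measure $E$ represents the
empirical input state.

\begin{Proposition}\label{struct}
There is a probability measure $\mu$ on $\cS(A)$, depending only on the codes and
the ultrafilter, with the following property. Let $J\subset\cJ$ be finite and
$0<\tau\le1/2$. Let $\mathcal L$ be a nonempty finite list of pairs $(K,L)$, where
$K\subset J$ meets $\cW$ and $L$ is Hermitian. For each $V\in J\cap\cV$ let
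$\sigma_V=\sigma_{V,n}$ be states on $Z\on$.

Then on some Hilbert space there are a unit vector $\Omega$, projections $P_j$ for
$j\in J$, and a projection-valued measure $E$ on $\cS(A)$ that commutes with all
$P_j$, such that $\langle\Omega,E(\cdot)\Omega\rangle=\mu$ and the following hold.
\begin{itemize}
\item[(a)] If $\Lambda_i$ and $\Lambda_j$ are weakly compatible, then $P_i$ and
$P_j$ commute.
\item[(b)] If $(K,L)\in\mathcal L$ and $\xi$ is a unit vector with $P_j\xi=\xi$
for all $j\in K$, then
\[
\int\tr(\rho L)\,\langle\xi,E(d\rho)\xi\rangle\ge R-C(K;L)-(3|K|+2)\tau .
\]
\item[(c)] $\|P_W\Omega\|^2\ge1-\lim\bar e(W)$ and
$\|P_V\Omega\|^2\ge1-\lim\bar\lambda(V,\sigma_V)$. If $\sigma_V$ is the mean
output and $\chi(V)/n\to0$, then $P_V\Omega=\Omega$.
\item[(d)] If $W_t,V_t\in J$, then
$\|P_{W_t}P_{V_t}\Omega\|^2\ge\lim F_t(\sigma_{V_t})$.
\end{itemize}
If the code words have entanglement depth $o(n)$, there are also mutually commuting
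projections that satisfy (c), and (b) for the pairs with $L=0$.
\end{Proposition}

\begin{proof}
\step{1) Lipschitz observables}

Following \cite{DMTL}, up to normalization, we say that a Hermitian operator $H$ on
$n$ sites has Lipschitz constants $\ell_1,\dots,\ell_n$ if, for each $i$, it is
within $\ell_i$ in operator norm of a Hermitian operator acting trivially on site
$i$. If all constants equal $\ell$, we call $H$ $\ell$-Lipschitz. The next lemma is
a channel version of the Efron--Stein inequality. For product states see
\cite{DMRF}.

\begin{Lemma}\label{es}
Let $\Phi=\Phi_1\otimes\dots\otimes\Phi_n$ be a product of unital completely
positive maps, and let $H$ have Lipschitz constants $\ell_i$. Then $\Phi(H)$ has
the same constants. With $v=\sum_i\ell_i^2$, and for every operator $X$,
\[
0\le\Phi(H^2)-\Phi(H)^2\le vI,\qquad
\|\Phi(XH)-\Phi(X)\Phi(H)\|\le\sqrt v\,\|X\| .
\]
\end{Lemma}

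\begin{proof}
Each $\Phi_i$, tensored with the identity, is a contraction and preserves the
property of acting trivially on a given site. So it preserves the constants. Let
$H_i$ be the result of applying $\Phi_1,\dots,\Phi_i$ to $H$. The operator
$\Phi_i(H_{i-1}^2)-\Phi_i(H_{i-1})^2$ does not change when a Hermitian operator
acting trivially on site $i$ is subtracted from $H_{i-1}$. It is therefore at most
$\ell_i^2I$. Apply $\Phi_{i+1},\dots,\Phi_n$ and sum over $i$. The sum telescopes
to $\Phi(H^2)-\Phi(H)^2$.

Write $\Phi(X)=U^*(X\otimes I)U$ with an isometry $U$, and put
$Y=(I-UU^*)(H\otimes I)U$. Then $Y^*Y=\Phi(H^2)-\Phi(H)^2$ and
$\Phi(XH)-\Phi(X)\Phi(H)=U^*(X\otimes I)Y$. This gives the remaining claims.
\end{proof}

Let $q=\max\{\dim B,\dim Z\}$. On either output space let $\Psi$ be the $n$th
tensor power of the depolarizing channel
$X\mapsto(1-\tau)X+\tau\tr(X)I/\tr I$. It is unital and self-adjoint, and for
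$X\ge0$,
\begin{equation}\label{noise}
\Psi(X)\ge e^{-2\tau n}X,\qquad \Psi(X)\ge(\tau/q)^n\tr(X)I .
\end{equation}
If $X>0$, then $\log\Psi(X)$ is $\ell$-Lipschitz with $\ell=\log(q^2/\tau)$. To see
this, let $X'$ be $X$ with the noise applied to all sites except $i$, and let $X''$
be the average of the conjugates of $X'$ by the Weyl operators on site $i$. Then
$X''$ acts trivially on that site and $X'\le q^2X''$. Hence
$\tau X''\le\Psi(X)\le q^2X''$, and the logarithm is operator monotone. Noise is
used to smooth tests in \cite{BDR}, and to make logarithms Lipschitz in
\cite{PW,DT}.

\step{2) Observables for receivers and wiretappers}

Write $M=M_n$. For a receiver $W$ and a message $m$ put
\[
H_{W,m}=-\log\frac{\Psi(D_m)+I/M}{2}.
\]
Then $0\le H_{W,m}\le\log(2M)I$ and $\sum_me^{-H_{W,m}}=I$. Let $\mathsf E$ be a
uniform ensemble of arbitrary input states $\rho_m$, indexed by a set $\mathcal M$
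of messages. Apply (\ref{var}) to the joint state of message and output, the
product of its marginals, and the observable
$-\sum_m|m\rangle\langle m|\otimes H_{W,m}$. This gives
\begin{equation}\label{bob}
\chi(\mathsf E;W\on)\ge\log|\mathcal M|
-\frac1{|\mathcal M|}\sum_{m\in\mathcal M}\tr W\on(\rho_m)H_{W,m}.
\end{equation}

For a wiretapper $V$ put $\tilde\sigma=\Psi(\sigma_V)$ and
\[
\mathcal G_V=\{G:\ G\ge I,\ \tr\tilde\sigma G\le2\}.
\]
By (\ref{noise}), $\tilde\sigma\ge(\tau/q)^nI$. So $\mathcal G_V$ is compact and
convex, and $0\le\log\Psi(G)\le O(n)I$ on it. Let
$\nu=\lceil n\log(q/\tau)\rceil+1$ and $b_n=2\tau n+\log\nu+1$. We claim that for
every state $\omega$ on $Z\on$,
\begin{equation}\label{eve}
D(\omega\|\tilde\sigma)\le\max_{G\in\mathcal G_V}\tr\omega\log\Psi(G)+b_n .
\end{equation}
We use the pinching argument of \cite{HP}. Round the eigenvalues of $\tilde\sigma$
up to integer powers of $e$. The result $\sigma'$ has at most $\nu$ distinct
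eigenvalues, and $\tilde\sigma\le\sigma'\le e\tilde\sigma$. Let $\omega'$ be the
pinching of $\omega$ by the eigenspaces of $\sigma'$. Then
$S(\omega')\le S(\omega)+\log\nu$, and $G=I+\omega'{\sigma'}^{-1}$ belongs to
$\mathcal G_V$. Moreover,
\[
\tr\omega\log G=\tr\omega'\log G\ge-S(\omega')-\tr\omega\log\sigma'
\ge D(\omega\|\tilde\sigma)-\log\nu-1 .
\]
The first inequality in (\ref{noise}) now gives (\ref{eve}).

\step{3) An operator inequality on the input}

Fix $(K,L)\in\mathcal L$ and put $a=\log M-I_n(K;L)-b_n-\sqrt n$. For a message $m$
and $G=(G_V)\in\prod_{V\in K\cap\cV}\mathcal G_V$ define
\[
T_m(G)=L^{(n)}+\sum_{W\in K\cap\cW}(W^*)\on(H_{W,m})
+\sum_{V\in K\cap\cV}(V^*)\on(\log\Psi(G_V)).
\]
Call $m$ exceptional if no $G$ satisfies $T_m(G)\ge aI$. The function
$\tr\rho T_m(G)$ is continuous, linear in $\rho$, and concave in $G$. By the
minimax theorem, each exceptional $m$ has a state $\rho_m$ with
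$\max_G\tr\rho_mT_m(G)<a$.

Suppose that the set $\mathcal M$ of exceptional messages is nonempty, and insert
the uniform ensemble of these states in (\ref{In}). Bound the receivers' Holevo
quantities by (\ref{bob}), and the wiretappers' by (\ref{holevo}) and (\ref{eve}).
All the observables of step 2 are nonnegative, so each maximum over terminals is at
most the corresponding sum. We obtain
\[
I_n(K;L)\ge\log|\mathcal M|-a-b_n,\qquad\text{that is,}\qquad
|\mathcal M|\le e^{-\sqrt n}M .
\]

Discard the messages that are exceptional for some pair in $\mathcal L$. They form
a vanishing fraction of all messages. For each remaining $m$ and each pair, choose
$G$ with $T_m(G)\ge aI$, and put $G_V=I$ for $V\notin K$. Let $G_{V,m}$ be the
average of these choices over $\mathcal L$, and put $H_{V,m}=\log\Psi(G_{V,m})$.
The average lies in $\mathcal G_V$ and dominates $|\mathcal L|^{-1}$ times each
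choice. Therefore
\begin{equation}\label{norm}
\tr\sigma_Ve^{H_{V,m}}\le2,
\end{equation}
and for all $(K,L)\in\mathcal L$, uniformly in the remaining messages,
\begin{equation}\label{cert}
\frac1n\Bigl(L^{(n)}+\sum_{j\in K}(\Lambda_j^*)\on(H_{j,m})\Bigr)
\ge\bigl(R-C(K;L)-2\tau-o(1)\bigr)I .
\end{equation}

\step{4) Passing to the limit}

Consider uniformly bounded families $(X_{n,m})$ of operators on $A\on$, indexed by
$n$ and the remaining messages $m$. Modulo the families with
$\lim\max_m\|X_{n,m}\|=0$, they form a unital $C^*$-algebra $\mathfrak A$. It
carries the state
\[
\varphi(X)=\lim\operatorname{avg}_m\tr w_mX_{n,m}.
\]
Let $h_j\ge0$ be the element given by $(\Lambda_j^*)\on(H_{j,m})/n$, and $\hat L$
the element given by $L^{(n)}/n$. Then (\ref{cert}) becomes
\begin{equation}\label{limit}
\hat L+\sum_{j\in K}h_j\ge R-C(K;L)-2\tau .
\end{equation}
We work in the Gelfand--Naimark--Segal representation of $\varphi$, with cyclic
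vector $\Omega$. Let $P_j$ be the spectral projection of $h_j$ for $[0,3\tau]$.

If $H$ is $\ell'$-Lipschitz, then $\|[L^{(n)},H]\|\le2n\ell'\|L\|$. Hence the
elements $\hat L$ commute with one another and with all $h_j$. The map
$L\mapsto\hat L$ is linear, positive, and unital. So each character of the algebra
generated by its image has the form $\hat L\mapsto\tr\rho L$ with $\rho\in\cS(A)$.
The spectral theorem gives a measure $E$ that commutes with all $P_j$ and satisfies
$\hat L=\int\tr(\rho L)E(d\rho)$.

The moments of $\mu=\langle\Omega,E(\cdot)\Omega\rangle$ are the values of
$\varphi$ on products of the $\hat L$. They are unaffected by discarding a
vanishing fraction of the messages. Thus $\mu$ depends only on the codes and the
ultrafilter. Taking the expectation of (\ref{limit}) in $\xi$ proves (b).

For any channel $\Lambda$ with input $A$, form the analogous algebra on its output.
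Let $\mathfrak L$ be the unital $C^*$-subalgebra generated by the bounded families
$(H_{n,m}/n)$ for which the $H_{n,m}$ have uniformly bounded Lipschitz constants.
The maps $(\Lambda^*)\on$ induce a unital completely positive map $\pi_\Lambda$
into $\mathfrak A$. By Lemma \ref{es}, $\pi_\Lambda(xh)=\pi_\Lambda(x)\pi_\Lambda(h)$
for every $x$ and every generator $h$. So $\pi_\Lambda$ is a $*$-homomorphism on
$\mathfrak L$.

\step{5) Proof of (a)}

Suppose that $\Lambda_i,\Lambda_j$ are the marginals of $\Lambda$. Then $h_i$ and
$h_j$ are the images under $\pi_\Lambda$ of the commuting families
$(H_{i,m}/n)\otimes I$ and $I\otimes(H_{j,m}/n)$. So they commute, and so do $P_i$
and $P_j$.

Now suppose that $\Lambda_i,\Lambda_j$ factor through $\Gamma$. By Lemma \ref{es},
$h_i=\pi_\Gamma(k_i)$ and $h_j=\pi_\Gamma(k_j)$ for Hermitian families
$k_i,k_j\in\mathfrak L$. Assuming $[h_i,h_j]\ne0$, we show that $\Gamma$ has
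positive quantum capacity.

There are real continuous functions $f,g$ with disjoint supports for which
$x=f(h_i)h_jg(h_i)\ne0$. Otherwise, in a faithful representation, $h_j$ would
commute with all spectral projections of $h_i$. Rescale $f$ so that $\|x\|=1$. The
family $y=f(k_i)k_jg(k_i)$ consists of matrices with square zero. Multiply it on
the right by $\min\{1,(y^*y)^{-1/2}\}$. The new matrices are contractions with
square zero, and still $\pi_\Gamma(y)=x$. For such a matrix $y$, with range
projection $\Pi$, we have $y^*y\le I-\Pi$, and so
\[
\begin{pmatrix}y^*y&y^*\\ y&I-y^*y\end{pmatrix}\ge
\begin{pmatrix}y^*\\ \Pi\end{pmatrix}\begin{pmatrix}y&\Pi\end{pmatrix}\ge0 .
\]
The left side is the Choi matrix of the adjoint of a decoding channel with qubit
output. This adjoint sends $|1\rangle\langle0|$ to $y$ and $|0\rangle\langle0|$ to
$y^*y$.

For each $n$ choose a message and a unit vector $\xi_0$ such that
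$\xi_1=x\xi_0$ has norm tending to one. Here $x$ stands for the representative
$(\Gamma^*)\on(y)$. Since $x$ is a contraction and $x^2=0$ in $\mathfrak A$, we get
$x^*\xi_1-\xi_0\to0$, $x\xi_1\to0$, and $\langle\xi_0,\xi_1\rangle\to0$.
Orthonormalize $\xi_0,\xi_1$ and use them to encode a qubit. The compressions of
$x$ and $x^*x=\pi_\Gamma(y^*y)$ to the code tend to $|1\rangle\langle0|$ and
$|0\rangle\langle0|$. So the composition of encoder, $\Gamma\on$, and decoder tends
to the identity. Hence some $\Gamma\on$ has an input with positive coherent
information, and $\Gamma$ has positive quantum capacity by Fact \ref{fent}.

\step{6) Proof of (c) and (d)}

Let $f:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,5\tau/2]$ and zero on
$[3\tau,\infty)$. Put $f_{j,m}=f(H_{j,m}/n)$. By step 4, $\pi_{\Lambda_j}$ maps
this family to $f(h_j)$, and $f(h_j)\le P_j$.

Let $\Pi$ be the spectral projection of $H_{W,m}$ for $(5\tau n/2,\infty)$. By
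(\ref{noise}), $D_m\le2e^{2\tau n}e^{-H_{W,m}}$. Hence
$\|D_m\Pi\|^2\le\|\Pi D_m\Pi\|\le2e^{-\tau n/2}$, and uniformly in $m$,
\begin{equation}\label{passb}
D_m\le(I-\Pi)D_m(I-\Pi)+o(1)I\le f_{W,m}+o(1)I .
\end{equation}
By (\ref{norm}) and Markov's inequality,
\begin{equation}\label{passe}
\tr\sigma_Vf_{V,m}\ge1-2e^{-5\tau n/2}.
\end{equation}
Thus $\tr V\on(w_m)f_{V,m}\ge1-\frac12\|V\on(w_m)-\sigma_V\|_1-o(1)$. Averaging
this and (\ref{passb}) over $m$ gives the two inequalities in (c). If $\sigma_V$ is
the mean output, then (\ref{var}) and (\ref{norm}) give
$\varphi(h_V)\le\lim\chi(V)/n$. When this is zero, $h_V\Omega=0$ and
$P_V\Omega=\Omega$.

For (d), consider the test $\sum_m|mm\rangle\langle mm|\otimes f_{V_t,m}$, summed
over the remaining messages. By (\ref{passe}) it accepts the ideal state in
$F_t(\sigma_{V_t})$ with probability $1-o(1)$. By monotonicity of the fidelity, it
accepts $\omega_t$ with probability at least $F_t(\sigma_{V_t})-o(1)$. By
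(\ref{passb}), this probability is at most
\[
\operatorname{avg}_m\tr N_t\on(w_m)(f_{W_t,m}\otimes f_{V_t,m})+o(1).
\]
Since $\pi_{N_t}$ is a homomorphism, the limit is
$\varphi(f(h_{W_t})f(h_{V_t}))\le\|P_{W_t}P_{V_t}\Omega\|^2$.

\step{7) Code words of small entanglement depth}

Suppose that $w_m=\sum_xp(x|m)w_{m,x}$, where each $w_{m,x}$ is a product over
blocks of size at most $b=o(n)$. Repeat step 4 with families indexed by $(m,x)$,
and define $\varphi$ by the states $w_{m,x}$ with their weights. Let $\tilde h_j$
be the central element whose $(m,x)$ component is the scalar
$\tr w_{m,x}(\Lambda_j^*)\on(H_{j,m})/n$. Taking expectations in (\ref{cert}) shows
that the $\tilde h_j$ satisfy (\ref{limit}) whenever $L=0$.

Averaging an $\ell$-Lipschitz operator over the Weyl operators of one site changes
it by at most $2\ell$. So its Lipschitz constant for a block of $s$ sites is at
most $2s\ell$. Apply Lemma \ref{es} with the blocks as sites and the block states
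as the maps $\Phi_i$. It gives
\[
\varphi\bigl((h_j-\tilde h_j)^2\bigr)\le\lim4\ell^2b/n=0 .
\]
Thus $h_j\Omega=\tilde h_j\Omega$, and by centrality
$h_j^k\Omega=\tilde h_j^k\Omega$ for all $k$. So $h_j$ and $\tilde h_j$ have the
same distribution in $\Omega$. The spectral projections of the $\tilde h_j$ for
$[0,3\tau]$ have the required properties.
\end{proof}

\section{Compound Quantum Wiretap Channel at Fixed Error}\label{fixed}

Let $\hat C(\varepsilon,\delta)$ be the supremum of all $R$ for which there is a
random closed set $\mathbf K\subset\cJ$ with
\begin{equation}\label{cover}
C(\mathbf K)\ge R\ \text{ almost surely},\qquad
\Pr(W\notin\mathbf K)\le\varepsilon\quad(W\in\cW),\qquad
\Pr(V\notin\mathbf K)\le\delta\quad(V\in\cV).
\end{equation}
For finite $\theta$ this is a linear feasibility problem in the distribution of
$\mathbf K$, whose data are the vanishing-error capacities of the subfamilies. If
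$\delta=0$, then $\mathbf K$ almost surely contains a countable dense subset of
$\cV$, and hence all of $\cV$. The same holds for $\varepsilon$ and $\cW$. In
particular $\hat C(0,0)=C(\cJ)$.

\begin{Theorem}\label{main}
Every compound quantum wiretap channel satisfies
$C_S(\varepsilon,\delta)\ge\hat C(\varepsilon,\delta)$. Call the terminals in $\cW$
relaxed if $\varepsilon>0$, and those in $\cV$ relaxed if $\delta>0$. Then
\[
C_S(\varepsilon,\delta)=\hat C(\varepsilon,\delta)
\]
in each of the following cases:
\begin{itemize}
\item[(i)] every relaxed terminal is weakly compatible with every other terminal;
\item[(ii)] the channel is arbitrary, and only code sequences of entanglement depth
$o(n)$ are admitted.
\end{itemize}
The same statements hold with $\bar e,\bar\lambda$ in place of $e,\lambda$. For
$\delta=0$ they also hold under strong secrecy and under weak secrecy.
\end{Theorem}

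\begin{proof}
\step{1) Lower bound}

As in the classical theory \cite{AW}, the sender chooses at random which terminals
to serve. Let $\mathbf K$ satisfy (\ref{cover}) with $R>0$, and let $0<R'<R$.
Partition the compact set $\{K:C(K)\ge R\}$ into finitely many Borel cells of small
diameter. Let $K_i$ be the closure of the union of the members of cell $i$, and
$p_i$ the probability that $\mathbf K$ lies in this cell. By Fact \ref{fcont} we
may assume $C(K_i)>R'$. Also, for every terminal $j$,
\begin{equation}\label{cells}
\sum_{i:\,j\notin K_i}p_i\le\Pr(j\notin\mathbf K).
\end{equation}

If $K_i$ meets $\cW$, take a code from Fact \ref{fcode} with
$M_i\ge M:=\lceil e^{nR'}\rceil$ messages and mean code word $\bar w$. For
$j\in K_i$ define the cost of a message $m$ by
\[
c_j(m)=1-\tr D_mW\on(w_m)\ \text{ if }j=W,\qquad
c_j(m)=D(V\on(w_m)\|V\on(\bar w))\ \text{ if }j=V.
\]
The costs are nonnegative and at most $\max\{1,\log M_i\}=O(n)$. Their averages
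over $m$ tend to zero uniformly on $K_i$.

Draw independent uniform shifts $s_1,\dots,s_{n^4}$ modulo $M_i$. For fixed $j$ and
$m$, Hoeffding's inequality shows that $n^{-4}\sum_kc_j(m+s_k)$ exceeds its mean by
more than $n^{-1/4}$ with probability at most $e^{-cn^{3/2}}$, where $c>0$ is a
constant. The set $K_i$ has an $n^{-2}$-net of polynomial size. By the union bound
we can fix shifts such that
\begin{equation}\label{shift}
\max_m\ n^{-4}\sum_kc_j(m+s_k)\to0
\end{equation}
uniformly on the net. Moving from the net to any terminal in $K_i$ changes all
output states by at most $1/n$ in trace norm. By Fact \ref{fcont} it changes all
Holevo quantities by $o(1)$.

To send $m\in\{1,\dots,M\}$, the sender draws $i$ with probability $p_i$ and $k$
uniformly. She announces $(i,k)$ in a prefix of length $\lceil\sqrt n\rceil$ and
then sends code word $m+s_k$ of code $i$. If $K_i$ does not meet $\cW$, she sends a
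fixed product state after the prefix. Since $\varepsilon<1$, each $W\in\cW$ belongs
to some $K$ with $C(K)>0$ and is therefore not constant. So Fact \ref{fprefix}
applies to the prefix.

The prefix does not depend on $m$. By (\ref{cells}), (\ref{shift}), and Pinsker's
inequality,
\[
e(W)\le\varepsilon+o(1),\qquad
\min_\sigma\lambda(V,\sigma)\le\delta+o(1)
\]
uniformly in $W$ and $V$. Here $\sigma$ is the wiretapper's output when each code
word is replaced by the mean code word of its code. If $\delta=0$, every $K_i$ with
$p_i>0$ contains $\cV$. Revealing $(i,k)$ to the wiretapper and using
(\ref{holevo}) and (\ref{shift}) then gives strong secrecy. The code words have
bounded entanglement depth. Padding gives codes of every large length, with rate
tending to $R'$.

\step{2) Upper bound for finitely many terminals}

Let $R$ be achieved under the average criteria, or under weak secrecy if
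$\delta=0$. Fix a finite set $J\subset\cJ$ meeting $\cW$. Choose $\tau$ so small
that
\begin{equation}\label{gap}
R-C(K)>(3|J|+2)\tau\qquad\text{for all }K\subset J\text{ with }C(K)<R .
\end{equation}
Apply Proposition \ref{struct} to all pairs $(K,0)$ with $K\subset J$ meeting
$\cW$. Let $\sigma_V$ minimize $\bar\lambda(V,\cdot)$, or let it be the mean output
in the case of weak secrecy. In case (ii), use the commuting projections.

Let $J_1$ be the set of relaxed terminals in $J$, and $J_0=J\setminus J_1$. In both
cases, each $P_j$ with $j\in J_1$ commutes with all the other projections. By (c),
$P_j\Omega=\Omega$ for $j\in J_0$. For $U\subset J_1$ put
\[
\Omega_U=\prod_{j\in U}P_j\prod_{j\in J_1\setminus U}(I-P_j)\,\Omega .
\]
Let $\mathbf K_J=U\cup J_0$ with probability $\|\Omega_U\|^2$. These probabilities
sum to one, and $\Pr(j\in\mathbf K_J)=\|P_j\Omega\|^2$ for $j\in J$.

The vector $\Omega_U$ is fixed by $P_j$ for $j\in U$. It is also fixed by $P_j$ for
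$j\in J_0$, because such a projection can be moved through the product to act on
$\Omega$. No commutation within $J_0$ is needed here. If $\Omega_U\ne0$, then (b)
and (\ref{gap}) force $C(U\cup J_0)\ge R$. By (c), $\mathbf K_J$ satisfies
(\ref{cover}) for all terminals in $J$.

\step{3) Upper bound for all terminals}

Take increasing finite sets $J$ whose union is dense in $\cJ$. By compactness, a
subsequence of the $\mathbf K_J$ converges in distribution to a random closed set
$\mathbf K$. The sets $\{K:C(K)\ge R\}$ and $\{K:j\in K\}$ are closed. By the
portmanteau theorem, $C(\mathbf K)\ge R$ almost surely, and the bounds in
(\ref{cover}) hold for all $j$ in the dense set.

Any other terminal $j$ is a limit of terminals $j_k$ in that set. A closed set
containing infinitely many $j_k$ contains $j$. Hence
$\Pr(j\in\mathbf K)\ge\limsup_k\Pr(j_k\in\mathbf K)$. So (\ref{cover}) holds and
$R\le\hat C(\varepsilon,\delta)$.
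\end{proof}

\begin{Remark}
Condition (i) holds for all $\varepsilon,\delta$ if every $N_t$ factors through one
channel of zero quantum capacity. Complete dephasing gives the classical-quantum
model of \cite{BCCD}. It also holds if $|\cW|=1$ and $\delta=0$, or if $|\cV|=1$
and $\varepsilon=0$. For finite $\theta$, the union bound in (\ref{cover}) shows
that $\hat C(\varepsilon,\delta)=C(\cJ)$ whenever
$|\cW|\varepsilon+|\cV|\delta<1$. For a single state this recovers the strong
converse of \cite{CHT} for $\varepsilon+\delta<1$, without its exponent.
\end{Remark}

We now allow CSI. Let $\kappa$ be any function on $\theta$. The code words may
depend on $\kappa(t)$, while the message set and the decoder may not. Error and
leakage are measured in the worst state. For each value $k$ of $\kappa$, let
$\cJ_k$ be the closure in $\cJ$ of the set of terminals $W_t,V_t$ with
$\kappa(t)=k$.

\begin{Theorem}\label{csi}
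Let $\{N_t\}$ be any compound quantum wiretap channel, and suppose that $\kappa(t)$
determines $W_t$. For every $\varepsilon\in[0,1)$, the secrecy capacity with
maximal or average error $\varepsilon$, under strong or weak secrecy, equals
\[
\inf_kC(\cJ_k).
\]
In particular, if $W_t$ does not depend on $t$, then (\ref{source}) is the capacity
without CSI for every $\varepsilon\in[0,1)$.
\end{Theorem}

\begin{proof}
\step{1) Lower bound}

Suppose $R=\inf_kC(\cJ_k)>0$. All $\cJ_k$ belong to $\{K:C(K)\ge R\}$. Since this
set is compact, every $W\in\cW$ lies in one of its members and is not constant. Use
the construction in step 1 of the preceding proof, but let the sender take for $i$
the cell containing $\cJ_{\kappa(t)}$. Then $W_t,V_t\in K_i$. So the maximal error
and the Holevo leakage tend to zero uniformly in $t$.

\step{2) Upper bound}

Fix $k$ and consider the code used when $\kappa(t)=k$. At fixed block length, its
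error and leakage are continuous in the channel. It therefore meets the
requirements on the closure of $\{N_t:\kappa(t)=k\}$. This compound channel has
terminal set $\cJ_k$ and a single receiver $W$. Each of its wiretappers is
compatible with $W$, since the two are the marginals of one of its members.

Case (i) of Theorem \ref{main} applies with $\delta=0$. A random set satisfying
(\ref{cover}) contains all wiretappers almost surely, and contains $W$ with
probability at least $1-\varepsilon>0$. So it equals $\cJ_k$ with positive
probability, and the rate is at most $C(\cJ_k)$.
\end{proof}

For example, let the main channel be fixed, and let the wiretapper measure its
environment in a basis that is not known to the legitimate parties. These
wiretappers are in general mutually incompatible, and Theorem \ref{csi} applies.

\section{Less Noisy Channels and Entanglement Transmission}\label{ent}

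In this section each $N_t$ is an isometry, so that
$I_C(\rho,W_t)=S(W_t(\rho))-S(V_t(\rho))$. We assume that each $N_t$ is
\textbf{less noisy} (cf.\ \cite{Wat}), in the sense that
\begin{equation}\label{ln}
D(W_t\on(\rho)\|W_t\on(\sigma))\ge D(V_t\on(\rho)\|V_t\on(\sigma))
\end{equation}
for all $n$ and all states $\rho,\sigma$ on $A\on$. By data processing, this holds
if $W_t$ is degradable \cite{DS}, that is, if $V_t$ is a post-processing of $W_t$.
No relation between different states $t$ is assumed. For a single channel at
vanishing error, the private and quantum capacities both equal
$\max_\rho I_C(\rho,W_t)$ \cite{DS,Smith,Wat}.

For every ensemble on $A\on$,
\begin{equation}\label{diff}
\chi(\mathsf E;W_t\on)-\chi(\mathsf E;V_t\on)
=I_C(\bar\rho,W_t\on)-\sum_xp_xI_C(\rho_x,W_t\on).
\end{equation}
The left side is nonnegative by (\ref{ln}). So the coherent information is concave.
It is also nonnegative, since it vanishes on pure states.

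Let $\hat Q(\varepsilon)$ be the supremum of all $R$ for which there is a
probability measure $\mu$ on $\cS(A)$ with
\begin{equation}\label{sl}
\mu\{\rho:I_C(\rho,W_t)\ge R\}\ge1-\varepsilon\qquad\text{for all }t\in\theta .
\end{equation}

\begin{Theorem}\label{single}
For every compact set of less noisy isometric wiretap channels, without CSI, and
every $\varepsilon\in[0,1)$,
\[
C_{\rm key}(\varepsilon)=Q(\varepsilon)=\hat Q(\varepsilon).
\]
Moreover, $C_S(\varepsilon,\delta)\le\hat Q(\varepsilon+\delta)$ if
$\varepsilon+\delta<1$.
\end{Theorem}

\begin{proof}
\step{1) Lower bound for entanglement transmission}

Let $\mu$ satisfy (\ref{sl}) and let $0<R''<R'<R$. Partition $\cS(A)$ into finitely
many small Borel cells, with representatives $\rho_i$ and probabilities $p_i$. Put
$\theta_i=\{t:I_C(\rho_i,W_t)\ge R'\}$. By uniform continuity of $I_C$, if the
cells are small enough, then
\[
\sum_{i:\,t\in\theta_i}p_i\ge1-\varepsilon\qquad\text{for all }t .
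\]

Let $M=\lceil e^{nR''}\rceil$. Fact \ref{fent} gives codes for $\theta_i$ of
dimension $M_i$ with $M_i/M\to\infty$. Embed
$\mathbb C^M\otimes\mathbb C^{\lfloor M_i/M\rfloor}$ in $\mathbb C^{M_i}$, feed the
second factor with the maximally mixed state, and discard it after decoding. The
subspace has relative dimension tending to one. So this is a code of dimension $M$
whose fidelity tends to one uniformly on $\theta_i$.

By (\ref{sl}), no $W_t$ is constant. The sender draws $i$ with probability $p_i$,
announces it by Fact \ref{fprefix}, and uses code $i$. The fidelity is at least
$1-\varepsilon-o(1)$ uniformly in $t$. Hence
$Q(\varepsilon)\ge\hat Q(\varepsilon)$.

\step{2) From entanglement to secrecy}

Suppose that an entanglement transmission code has fidelity $F$ in state $t$. By
Uhlmann's theorem, the joint state of reference, decoded system, and $Z\on$ has
fidelity at least $F$ with the product of the maximally entangled state and some
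state on $Z\on$. Measure the first two systems in the standard basis. This shows
that sending basis vectors gives a wiretap code with
$\max_\sigma F_t(\sigma)\ge F$ (cf.\ \cite{Dev}). Hence
$C_{\rm key}(\varepsilon)\ge Q(\varepsilon)$.

\step{3) Upper bound}

Let a code sequence achieve rate $R$ with joint error $\varepsilon$, and let $\mu$
be its measure from Proposition \ref{struct}. We show that $\mu$ satisfies
(\ref{sl}). Fix $t$ and $\tau$, and write $W=W_t$ and $V=V_t$.

For a positive definite state $\gamma$ on $A$ put
\[
L_\gamma=V^*(\log V(\gamma))-W^*(\log W(\gamma)),
\]
with logarithms taken on the supports. Inequality (\ref{ln}) with
$\sigma=\gamma\on$ says that $I_C(\rho,W\on)\le\tr\rho L_\gamma^{(n)}$. By
(\ref{diff}) and the nonnegativity of $I_C$,
\begin{equation}\label{tangent}
C(\{W,V\};L_\gamma)\le0 .
\end{equation}
For $\rho\in\cS(A)$ we also have
\begin{equation}\label{close}
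\tr\rho L_\gamma-I_C(\rho,W)
=D(W(\rho)\|W(\gamma))-D(V(\rho)\|V(\gamma))\le D(\rho\|\gamma).
\end{equation}
The open sets $\{\rho:D(\rho\|\gamma)<\tau\}$ cover $\cS(A)$. Choose a finite
subcover, with centres $\gamma_1,\dots,\gamma_r$.

Apply Proposition \ref{struct} to $J=\{W,V\}$ and the pairs $(J,L_{\gamma_k})$,
with $\sigma_V$ maximizing $F_t$. By (a), the vector $\xi=P_WP_V\Omega$ is fixed by
$P_W$ and $P_V$. By (d), $\|\xi\|^2\ge1-\varepsilon$. Let
\[
\mathcal B_k=\{\rho:\tr\rho L_{\gamma_k}<R-8\tau\}.
\]
The vector $E(\mathcal B_k)\xi$ is also fixed by both projections. If it were
nonzero, its normalization would contradict (b) and (\ref{tangent}). So it is zero
for every $k$, and the complement of $\bigcup_k\mathcal B_k$ has $\mu$-measure at
least $\|\xi\|^2$. On this complement, (\ref{close}) gives
$I_C(\rho,W)\ge R-9\tau$.

The measure $\mu$ depends neither on $t$ nor on $\tau$. Letting $\tau\to0$ proves
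(\ref{sl}), so $C_{\rm key}(\varepsilon)\le\hat Q(\varepsilon)$.

For an $(\varepsilon,\delta)$-achievable rate, choose $\sigma_V$ to minimize the
leakage instead. Then (a) and (c) give $\|\xi\|^2\ge1-\varepsilon-\delta$, and the
same argument proves the last claim.
\end{proof}

\begin{Corollary}\label{helly}
For the channels of Theorem \ref{single}, if
$\varepsilon+\delta<1/\min\{d^2,|\theta|\}$, then
\[
C_S(\varepsilon,\delta)=C_{\rm key}(\varepsilon)=Q(\varepsilon)=C(\cJ)
=\max_\rho\min_tI_C(\rho,W_t).
\]
For every $d\ge2$ there are $d^2$ degradable channels with input dimension $d$ for
which $C_{\rm key}(1/d^2)=Q(1/d^2)$ is strictly larger than this value.
\end{Corollary}

\begin{proof}
\step{1) Below the threshold}

Let $\mu$ satisfy (\ref{sl}) with error $\varepsilon+\delta$. The sets
$\{\rho:I_C(\rho,W_t)\ge R\}$ are compact and convex in a real affine space of
dimension $d^2-1$. By the union bound, any $\min\{d^2,|\theta|\}$ of them have a
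common point. By Helly's theorem all of them do. Thus
\[
\hat Q(\varepsilon+\delta)=\hat Q(0)=\max_\rho\min_tI_C(\rho,W_t).
\]
Joint fidelity tending to one implies vanishing average error and leakage. So
Theorems \ref{main} and \ref{single} give
\[
\hat Q(0)=C_{\rm key}(0)\le C(\cJ)=C_S(0,0)\le C_S(\varepsilon,\delta)
\le\hat Q(\varepsilon+\delta),
\]
and all these numbers are equal.

\step{2) At the threshold}

Choose linearly independent rank-one projections $\psi_1,\dots,\psi_{d^2}$ with
$\sum_ta_t\psi_t=I$ and all $a_t>0$. They can be obtained from any basis of
rank-one projections by conjugating with the inverse square root of its sum and
normalizing. Let $B=A\oplus\mathbb C|\!\perp\rangle$ and $Z=\mathbb C^2$, and let
$N_t$ be the isometry
\[
|\phi\rangle\mapsto\sqrt{I-\psi_t/2}\,|\phi\rangle\otimes|0\rangle
+2^{-1/2}\langle\psi_t|\phi\rangle\,|\!\perp\rangle\otimes|1\rangle .
\]
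The receiver can reproduce the wiretapper's output by testing for
$|\!\perp\rangle$, so $W_t$ is degradable. For
$\rho=p\psi_t+(1-p)(I-\psi_t)/(d-1)$, with $h$ the binary entropy,
\[
I_C(\rho,W_t)=-p\log\frac p2-(1-p)\log\frac{1-p}{d-1}-h(p/2).
\]
Let $I_0$ be the value at $p=1/d$. The derivative there is
$c=\log2-\frac12\log(2d-1)$, which is nonzero because $2d-1\ne4$.

Both outputs of $I/d$ have full rank, so $I_C(\cdot,W_t)$ is differentiable at
$I/d$. It is invariant under unitaries commuting with $\psi_t$. Hence its
derivative in a traceless direction $X$ is $c\tr X\psi_t$. Concavity gives
\[
I_C(\rho,W_t)\le I_0+c\tr(\rho-I/d)\psi_t .
\]
With weights $a_t$, the last terms sum to zero. So $\hat Q(0)=I_0$.

For each $s$, the operators $I$ and $\psi_t$, $t\ne s$, are linearly independent.
So there is a traceless Hermitian $X$ with $c\tr X\psi_t>0$ for all $t\ne s$. A
small step from $I/d$ in this direction gives a state $\rho_s$ with
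$I_C(\rho_s,W_t)>I_0$ for all $t\ne s$. The uniform measure on
$\rho_1,\dots,\rho_{d^2}$ shows that $\hat Q(1/d^2)>I_0$.
\end{proof}

\section{Further Notes}\label{notes}

Proposition \ref{struct} holds for every compound channel. The hypotheses of
Theorem \ref{main} enter only when its projections are turned into a random set of
terminals. In Theorem \ref{single} the empirical input state takes over this role,
because it commutes with all the projections.

The Lipschitz property alone does not give commutation for incompatible channels.
Consider measurements in the $Z$ basis and in the $X$ basis, and a
Calderbank--Shor--Steane code with one logical qubit and linear distance. The
Hamming distance of the $Z$ outcome from the support of the logical state
$|0\rangle$ is a Lipschitz observable. So is the distance of the $X$ outcome from
the support of the logical state $|+\rangle$. On the code space these two
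observables are multiples, of order $n$, of noncommuting projections.

This example limits the method, but it is not a counterexample to the formula. We do
not know whether $C_S(\varepsilon,\delta)=\hat C(\varepsilon,\delta)$ for all
compound quantum wiretap channels. By Theorem \ref{main}, a counterexample would
need a relaxed terminal that is not weakly compatible with some other terminal, and
code words whose entanglement depth is not $o(n)$.

\begin{thebibliography}{99}
\bibitem{AW} R. Ahlswede and J. Wolfowitz, The structure of capacity functions for
compound channels, in Probability and Information Theory, Lecture Notes in
Mathematics, Vol. 89, 12--54, Springer, 1969.
\bibitem{BDR} S. Beigi, N. Datta, and C. Rouz\'e, Quantum reverse
hypercontractivity: its tensorization and application to strong converses, Commun.
Math. Phys., Vol. 376, 753, 2020.
\bibitem{BT} S. Beigi and M. Tomamichel, Strong converses for quantum channel
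capacities from blowing-up lemmata, arXiv:2609.11771, 2026.
\bibitem{BB} I. Bjelakovi\'c and H. Boche, Classical capacities of compound and
averaged quantum channels, IEEE Trans. Inform. Theory, Vol. 55, 3360, 2009.
\bibitem{BBN} I. Bjelakovi\'c, H. Boche, and J. N\"otzel, Entanglement transmission
and generation under channel uncertainty: universal quantum channel coding, Commun.
Math. Phys., Vol. 292, 55, 2009.
\bibitem{BCCD} H. Boche, M. Cai, N. Cai, and C. Deppe, Secrecy capacities of
compound quantum wiretap channels and applications, Phys. Rev. A, Vol. 89, 052320,
2014; arXiv:1302.3412.
\bibitem{BCDN} H. Boche, M. Cai, C. Deppe, and J. N\"otzel, Secret message
transmission over quantum channels under adversarial quantum noise: secrecy
capacity and super-activation, arXiv:1712.05702, 2017.
\bibitem{BJS} H. Boche, G. Jan{\ss}en, and S. Saeedinaeeni, Universal superposition
codes: capacity regions of compound quantum broadcast channel with confidential
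messages, J. Math. Phys., Vol. 61, 042204, 2020; numbering as in arXiv:1911.07753.
\bibitem{CHT} H.-C. Cheng, C. Hirche, and M. Tomamichel, The exact strong converse
exponent for private communication over quantum channels, arXiv:2609.38144, 2026.
\bibitem{CT} H.-C. Cheng and M. Tomamichel, No information transmission through
quantum channels above capacity, arXiv:2609.08998, 2026.
\bibitem{DMRF} G. De Palma, M. Marvian, C. Rouz\'e, and D. Stilck Fran\c{c}a,
Limitations of variational quantum algorithms: a quantum optimal transport
approach, PRX Quantum, Vol. 4, 010309, 2023.
\bibitem{DMTL} G. De Palma, M. Marvian, D. Trevisan, and S. Lloyd, The quantum
Wasserstein distance of order 1, IEEE Trans. Inform. Theory, Vol. 67, 6627, 2021.
\bibitem{DT} G. De Palma and D. Trevisan, The Wasserstein distance of order 1 for
quantum spin systems on infinite lattices, Ann. Henri Poincar\'e, Vol. 24, 4237,
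2023.
\bibitem{Dev} I. Devetak, The private classical capacity and quantum capacity of a
quantum channel, IEEE Trans. Inform. Theory, Vol. 51, 44, 2005.
\bibitem{DS} I. Devetak and P. W. Shor, The capacity of a quantum channel for
simultaneous transmission of classical and quantum information, Commun. Math.
Phys., Vol. 256, 287, 2005.
\bibitem{HM} T. Heinosaari and T. Miyadera, Incompatibility of quantum channels,
J. Phys. A, Vol. 50, 135302, 2017.
\bibitem{HP} F. Hiai and D. Petz, The proper formula for relative entropy and its
asymptotics in quantum probability, Commun. Math. Phys., Vol. 143, 99, 1991.
\bibitem{Kondra} T. V. Kondra, R. Brinster, H. Kampermann, D. Bru{\ss}, and
N. Wyderka, Sharp quantum capacity thresholds: exponential strong converses for
degradable and antidegradable channels, arXiv:2608.01308, 2026.
\bibitem{LS} D. Leung and G. Smith, Continuity of quantum channel capacities,
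Commun. Math. Phys., Vol. 292, 201, 2009.
\bibitem{MHH} T. Matsuura, M. Hayashi, and M.-H. Hsieh, Universal classical-quantum
channel resolvability and private channel coding, arXiv:2510.02883, 2025.
\bibitem{MW} C. Morgan and A. Winter, ``Pretty strong'' converse for the quantum
capacity of degradable channels, IEEE Trans. Inform. Theory, Vol. 60, 317, 2014.
\bibitem{PW} Y. Polyanskiy and Y. Wu, Wasserstein continuity of entropy and outer
bounds for interference channels, IEEE Trans. Inform. Theory, Vol. 62, 3992, 2016.
\bibitem{Smith} G. Smith, Private classical capacity with a symmetric side channel
and its application to quantum cryptography, Phys. Rev. A, Vol. 78, 022306, 2008.
\bibitem{TW} H. Tyagi and S. Watanabe, Strong converse using change of measure
arguments, IEEE Trans. Inform. Theory, Vol. 66, 689, 2020.
\bibitem{Wat} S. Watanabe, Private and quantum capacities of more capable and less
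noisy quantum channels, Phys. Rev. A, Vol. 85, 012326, 2012.
\bibitem{Wilde} M. M. Wilde, An exponential strong converse for private
communication over degradable quantum channels, arXiv:2609.32515, 2026.
\end{thebibliography}

\end{document}
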